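# Bracket conditions and local sufficiency of the maximum principle

Claude

*Autonomous unpublished manuscript*

In an optimal control problem with fixed endpoints, a normal Pontryagin extremal is a quasimin in the sense of Craven, but it need not be a minimum, however short its trajectory. This paper determines when the difficulty disappears in the small. The systems considered are analytic, control-affine and strongly accessible, with independent control fields and unrestricted controls. The running costs are analytic, nonnegative, and uniformly convex with quadratic growth in the control. The answer is a Lie bracket condition which does not involve the cost. If it holds, then near each point of a dense open set every quasimin of short duration is the unique global minimum, whatever its multiplier. If it fails, then for every such cost, every open set contains arbitrarily short extremals of arbitrarily large Morse index. For complete systems which are strongly accessible everywhere, quasimins are minima for all horizons and all quadratic control-tracking costs exactly when the system is linear in suitable global coordinates.

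## 1. Introduction

Craven [7] called a feasible point a *quasimin* if the objective cannot be decreased there to first order, and asked when a quasimin must be a minimum. He gave a positive answer, in the $L^1$-norm, for integral functionals under pointwise constraints; see also Giner [8]. This does not cover a nonlinear differential equation with fixed endpoints, for which the usual sufficient conditions assume convexity [13].

The question is studied here for the system

$$\dot x=f(x)+\sum_{a=1}^m u_a g_a(x),\qquad u\in\mathbb R^m. \tag{1}$$

A short enough arc of a normal extremal is known to be optimal [3], but the permissible length depends on the multiplier. So one cannot conclude that a given extremal is optimal merely because it is short and stays in a small region. That conclusion is correct for Riemannian geodesics, by Whitehead's theorem [20]. It is false for sub-Riemannian geodesics, since by a theorem of Agrachev their cut points accumulate at the initial point (see [2]).

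Under the hypotheses of Section 2, including analyticity and quadratic growth of the cost, the two kinds of behaviour are separated by the condition

$$[g_a,\operatorname{ad}_f^k g_b]\in\operatorname{span}\{\operatorname{ad}_f^i g_c:\ i\le k,\ 1\le c\le m\}\quad\text{for all }a,b,k, \tag{BC}$$

imposed on the dense open set where these spans have their greatest dimensions. If (BC) fails, there are short nonminimizing extremals in every open set, for every admissible cost (Theorem 1). If it holds, then near each point of that dense set all short quasimins are global minima, for every admissible cost (Theorem 2). At those points, (BC) is also equivalent to smoothness of the optimal cost along short minima (Theorem 3). For complete, everywhere strongly accessible systems, the corresponding property for all horizons and all quadratic control-tracking costs forces linearity (Theorem 4).

Conditions of the form (BC) come from the bang-bang theorems of Krener [12] and Sussmann [17]; see also [4]. The same brackets occur in the Goh and generalized Legendre conditions for singular extremals [3]. Polyak [16] obtained convex reachable sets for controls of small norm, and Gusev and Osipov [9] studied the small-time case. Westenbroek and others [19] gave conditions under which stationary controls stabilize a feedback linearizable system. To my knowledge, the equivalence of (BC) with local sufficiency of the maximum principle is new.

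Two examples show the alternatives. Consider first

(a) $\quad\dot x_1=u,\quad \dot x_2=x_1,\quad \dot x_3=x_1^2,$

with cost $\frac12\int_0^T u^2\,dt$. For each positive integer $k$ there is an extremal from the origin with $x_1=\varepsilon\sin(2\pi kt/T)$. All of these end at $(0,0,\varepsilon^2T/2)$, and all stay near the origin, but their costs $\pi^2k^2\varepsilon^2/T$ are unbounded. Here (BC) fails, so no other admissible cost removes the nonminimizing extremals. On the other hand,

(b) $\quad\dot x_1=u,\quad \dot x_2=x_1,\quad \dot x_3=x_2,\quad \dot x_4=x_2^2$

satisfies (BC), although it is not static feedback linearizable. Near any point with $x_1\neq0$, all its short quasimins are minima.

## 2. Preliminary results

Let $\Omega\subset\mathbb R^n$ be open and connected, and let $f,g_1,\dots,g_m$ be real analytic vector fields on $\Omega$. Assume that the matrix $g(x)$ with columns $g_a(x)$ has rank $m$ everywhere. Write $[X,Y]=DY\,X-DX\,Y$. Let $\mathfrak a$ be the ideal generated by the $g_a$ in the Lie algebra generated by $f,g_1,\dots,g_m$. The system is *strongly accessible* at $x$ if $\mathfrak a(x)=\mathbb R^n$. This is assumed at one point, and hence holds on a dense open set.

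Set $Y_{ka}=\operatorname{ad}_f^kg_a$ and $G_k(x)=\operatorname{span}\{Y_{ia}(x):i\le k,\ 1\le a\le m\}$. Call $x$ *ordinary* if each $G_k(x)$ has the greatest dimension attained by $G_k$ on $\Omega$. Once two consecutive greatest dimensions agree, so do all later ones. Hence the ordinary points form a dense open set $\Omega_0$, on which each $G_k$ is a vector bundle and $G_k=G_n$ for $k\ge n$. Let $\mathcal G_k$ denote the smooth local sections of $G_k$ over $\Omega_0$. Then $[f,\mathcal G_k]\subset\mathcal G_{k+1}$, and (BC) means that $[g_a,\mathcal G_k]\subset\mathcal G_k$ for all $a$ and $k$.

A running cost $L:\Omega\times\mathbb R^m\to[0,\infty)$ is *admissible* if it is analytic and, for $x$ in any compact set, there is a constant $C$ with

$$C^{-1}|v|^2\le L_{uu}(v,v)\le C|v|^2,\qquad |L_{xu}|\le C(1+|u|),\qquad |L_{xx}|\le C(1+|u|^2). \tag{2}$$

An example is $u^{\mathsf T}R(x)u+q(x)$, with $R$ positive definite, $q\ge0$, and both analytic. No convexity in $x$ is required. Until Section 6, $L$ is any fixed admissible cost.

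A *control* is an element $u\in L^2([0,T],\mathbb R^m)$ whose trajectory from $x(0)=x^0$ exists in $\Omega$ on $[0,T]$. Put $E(u)=x(T)$, and consider the problem

$$\text{minimize } J(u)=\int_0^T L(x,u)\,dt\quad\text{subject to } E(u)=y. \tag{P}$$

*Minimum* means global minimum, unless qualified. As in [7, Section 6], a feasible $u$ is a *quasimin* if $J(v)-J(u)\ge o(\|v-u\|_1)$ as $\|v-u\|_1\to0$ with $v$ feasible.

Both $J$ and $E$ are continuously differentiable in $L^2$, and smooth in $L^\infty$. A control is *regular* if $E'(u)$ is onto. It is an *extremal* if $J'(u)=\lambda E'(u)$ for some row vector $\lambda$. Equivalently, there is a costate $p$ with $p(T)=\lambda$ and

$$\dot p=L_x-p\Big(Df+\sum u_aDg_a\Big),\qquad p\,g(x)=L_u(x,u). \tag{3}$$

This is Pontryagin's principle in normal form. The last equation determines $u$ analytically from $(x,p)$, so extremals solve an analytic differential equation in $(x,p)$.

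The *index* of an extremal, with multiplier $\lambda$, is the greatest dimension of a subspace of $\ker E'(u)$ on which

$$Q(v)=J''(u)(v,v)-\lambda E''(u)(v,v)$$

is negative definite. A regular extremal of positive index is not a local minimum, even in $L^\infty$, since each bounded $v\in\ker E'(u)$ is tangent to a smooth curve of feasible controls.

A statement about controls holds *in the small at $z$* if there are an open neighbourhood $V$ of $z$ and $T_0>0$ such that it holds whenever $T<T_0$ and the trajectory lies in $V$. No bound is placed on the control or the multiplier. Competing trajectories may leave $V$.

**LEMMA 1.** *Every extremal is a quasimin. Every regular quasimin is an extremal.*

Proof. Let $(x,u,p)$ satisfy (3), and put $H(t,\xi,v)=L(\xi,v)-p(t)(f(\xi)+g(\xi)v)$. Let $v$ be feasible, with trajectory $\xi$ and $\|v-u\|_1=\varepsilon$ small. Then $\xi-x=O(\varepsilon)$ uniformly, and integration by parts gives

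$$J(v)-J(u)=\int_0^T\big[H(t,\xi,v)-H(t,x,u)-H_x(t,x,u)(\xi-x)\big]dt.$$

By convexity, $H(t,\xi,v)\ge H(t,\xi,u)+H_u(t,\xi,u)(v-u)$. Since $u$ is bounded and $H_u(t,x,u)=0$, it follows that $J(v)-J(u)\ge -C\varepsilon^2$.

Conversely, at a regular quasimin each $v\in\ker E'(u)$ is tangent in $L^2$ to a feasible curve. So $J'(u)$ vanishes on $\ker E'(u)$. ∎

It is convenient to rescale a control by $w(s)=Tu(Ts)$, $0\le s\le1$. Then (1) becomes $x'=Tf(x)+g(x)w$, and the $L^2$-norm is $\|w\|=\sqrt T\|u\|_2$. Write $I(w)=TJ(u)$, and keep the symbol $E$ for the endpoint. Second derivatives of $I$ in $L^2$ are taken along lines.

**LEMMA 2.** *Let $z\in\Omega$. There are $c,C>0$ such that the following hold for all sufficiently small $\delta_0>0$, whenever $|x^0-z|\le\delta_0$ and $0<T\le\delta_0$.*

*(i) On the ball $\mathcal B=\{\|w\|\le\delta_0\}$, trajectories stay within $C(T+\|w\|)$ of $x^0$, the map $E$ is weakly continuous, $\|E''\|\le C$, and*

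$$I(w)\le C(T+\|w\|)^2,\qquad \|I'(w)\|\le C(T+\|w\|),\qquad I''(w)(v,v)\ge c\|v\|^2.$$

*(ii) Every rescaled control $v$ with $I(v)\le\delta_0$, in $\mathcal B$ or not, satisfies $\|v\|^2\le C(I(v)+T^2)$.*

Proof. Fix a closed ball $K\subset\Omega$ centred at $z$. For $w\in\mathcal B$ the trajectory remains in $K$, with the stated bound. By Gronwall's inequality, the map $w\mapsto x(\cdot)\in C[0,1]$ has bounded first and second derivatives. It is weakly continuous by Ascoli's theorem, since the equation is affine in $w$.

The integrand of $I$ is $\tilde L(x,w)=T^2L(x,w/T)$. By (2), on $K$,

$$\tilde L_{ww}\ge 2c,\qquad |\tilde L_w|+|\tilde L_{xw}|\le C(T+|w|),\qquad \tilde L+|\tilde L_x|+|\tilde L_{xx}|\le C(T^2+|w|^2).$$

These give the bounds on $I$ and $I'$. They also show that $I''(w)(v,v)$ differs from $\int\tilde L_{ww}(v,v)\,ds$ by at most $C(T+\|w\|)\|v\|^2$. This proves (i).

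Also $|w|^2\le C(\tilde L+T^2)$ on $K$. Since $L\ge0$ everywhere, $\int_0^{s}|v|^2\le C(I(v)+T^2)$ as long as the trajectory of $v$ has remained in $K$. For small $\delta_0$ this prevents it from reaching the boundary of $K$, and (ii) follows. ∎

If a fixed extremal starting at $z$ is restricted to $[0,T]$, then $w$ and the rescaled multiplier $\mu=T\lambda$ are $O(T)$. For small $T$, the function $I-\mu E$ is therefore strongly convex on $\mathcal B$ and stationary at $w$. By (ii), every cheaper control lies in $\mathcal B$. This recovers the classical fact that *short initial arcs of a fixed extremal are minima*.

The next proof adapts a rank argument of Agrachev [1], which was extended to systems with drift in [5].

**LEMMA 3.** *For a dense open set of initial data $(x(0),p(0))\in\Omega\times\mathbb R^n$, the extremal is regular on every interval $[0,T]$ on which it exists. An extremal which is regular on one such interval is regular on all.*

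Proof. Let $P_t$ be the flow of $f+gu(t)$, and let $g_a^t=P_t^*g_a=(DP_t)^{-1}g_a\circ P_t$. The rank of $E'(u)$ is the dimension of the span of the vectors $g_a^t(x^0)$, $0\le t\le T$. For an extremal, this span is that of the Taylor coefficients at $t=0$, which are analytic in the initial data. So the rank is independent of $T$, and takes its greatest value $r$ on a dense open set. Suppose that $r<n$.

Choose an extremal of rank $r$, starting at a point $x^0$ of strong accessibility. Fix $T$ so small that $\Lambda=I-\mu E$ is strongly convex on $\mathcal B$, with its minimum at the rescaled extremal $w_0$, interior to $\mathcal B$.

Take any $\bar w$ close to $w_0$, and let $w_k$ minimize $\Lambda(w)+k|E(w)-E(\bar w)|^2$ on $\mathcal B$. Then $E(w_k)\to E(\bar w)$ and $\Lambda(w_k)\le\Lambda(\bar w)$. By strong convexity, all the $w_k$ are close to $w_0$. They are therefore interior points, and so are extremals.

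Thus $E'(w_k)$ has rank at most $r$. Its $r$th singular value is bounded below, being close to that of $E'(w_0)$. Hence the multipliers of least norm for the $w_k$ are bounded, and so are the corresponding costates. A subsequence converges to an extremal ending at $E(\bar w)$.

Consequently $E$ maps a neighbourhood of $w_0$ into the range of the map $p(0)\mapsto x(T)$. This map has rank at most $r<n$ everywhere, so its range has measure zero, by Sard's theorem.

However, by the theorem of Sussmann and Jurdjevic [18], strong accessibility at $x^0$ implies that the set reachable at time exactly $\varepsilon$, with $|u|\le1$, has interior points for every small $\varepsilon>0$. Altering the control only on $[0,\varepsilon]$ shows that the image under $E$ of each neighbourhood of $w_0$ has interior points. This is a contradiction. ∎

**LEMMA 4.** *Suppose that $[g_a,\mathcal G_k]\subset\mathcal G_k$ for all $a$ and all $k<j$. Then $[\mathcal G_i,\mathcal G_k]\subset\mathcal G_{i+k}$ when $i+k<j$, and*

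$$[Y_{ia},Y_{kb}]\equiv(-1)^i[g_a,Y_{jb}]\pmod{\mathcal G_j}\quad\text{when } i+k=j.$$

Proof. Use induction on the total order $l\le j$. If $i+k=l-1$, the Jacobi identity and the inductive hypothesis give

$$[Y_{i+1,a},Y_{kb}]+[Y_{ia},Y_{k+1,b}]=[f,[Y_{ia},Y_{kb}]]\in\mathcal G_l.$$

Hence $[Y_{ia},Y_{l-i,b}]\equiv(-1)^i[g_a,Y_{lb}]$ modulo $\mathcal G_l$. The right side lies in $\mathcal G_l$ if $l<j$. ∎

**LEMMA 5.** *Let $B\ne0$ be a real $m\times m$ matrix with $B^{\mathsf T}=(-1)^{j+1}B$. For compactly supported $\varphi$ on $(0,\infty)$, put*

$$\beta(\varphi)=\iint_{s<t}\frac{(t-s)^j}{j!}\,\varphi(s)^{\mathsf T}B\varphi(t)\,ds\,dt .$$

*After a change of sign of $B$ if necessary, there is, for any $\kappa\ge0$ and $N$, an $N$-dimensional space of smooth compactly supported functions on which $\beta(\varphi)-\kappa\int|\varphi|^2$ is positive definite.*

Proof. Take $\varphi=\psi^{(j+1)}$, with $\psi$ smooth and compactly supported. Then $\beta(\varphi)=\int\psi^{\mathsf T}B\psi^{(j+1)}$. The bilinear form $\int\psi^{\mathsf T}B\chi^{(j+1)}$ is nonzero, and is symmetric by integration by parts. So, with a suitable sign of $B$, some $\psi$ has $\beta(\varphi)>0$.

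Replacing $\psi(t)$ by $\psi(t/\ell)$ multiplies $\beta$ by $\ell^{-j}$, and $\int|\varphi|^2$ by $\ell^{-2j-1}$. Take $\ell$ large, and then take $N$ translates with disjoint supports. ∎

A standard formula [3] will also be needed. For a bounded control $u$, define $P_t$ and $g_a^t$ as in Lemma 3. Then, for $v\in\ker E'(u)$,

$$E''(u)(v,v)=DP_T(x^0)\iint_{s<t}\sum_{a,b}v_a(s)v_b(t)\,[g_a^s,g_b^t](x^0)\,ds\,dt. \tag{4}$$

Indeed, the trajectory of $u+v$ is $P_t(\xi(t))$, where $\dot\xi=W_t(\xi)$ and $W_t=\sum v_a(t)g_a^t$. The second derivative of $\xi(T)$ is $2\iint_{s<t}DW_t\,W_s$. This equals $\iint_{s<t}[W_s,W_t]$ when $\int_0^T W_s(x^0)\,ds=0$.

## 3. Necessity of the bracket condition

**THEOREM 1.** *Suppose that* (BC) *fails, and let $L$ be any admissible cost. For each nonempty open $V\subset\Omega$, each $N\ge1$ and each $\varepsilon>0$, there is a regular extremal with trajectory in $V$, with $T+\|w\|<\varepsilon$, and with index at least $N$. It is a quasimin, but not a local minimum.*

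Proof. Let $j$ be the least value of $k$ for which (BC) fails. By analyticity it fails, for this $j$, on a dense open set. Choose $x^0\in V\cap\Omega_0$ and a row vector $q$ annihilating $G_j(x^0)$, such that

$$B_{ab}=q\,[g_a,Y_{jb}](x^0)$$

is a nonzero matrix. Lemma 4, with $i=j$ and $k=0$, gives $B^{\mathsf T}=(-1)^{j+1}B$.

Let $K\subset V\cap\Omega_0$ be a closed ball centred at $x^0$, and let $\kappa$ bound $L_{uu}$ on $K\times\mathbb R^m$. Changing the sign of $q$ if necessary, take from Lemma 5 a space $\mathcal W$ of dimension $N+2n$, with supports in some interval $(0,R)$.

For small $\tau>0$, consider the extremal with

$$x(0)=x^0,\qquad p(0)=\tau^{-j-1}q,\qquad T=R\tau .$$

Constants in $O(\cdot)$ may depend on $R$, but not on $\tau$.

*The control remains bounded.* Let $h_k=(p\,Y_{kb}(x))_b$ and $\eta=1+\sum_{k\le j}\tau^k|h_k|$. Then $\eta(0)=1$. From (3),

$$\dot h_{kb}=p\,Y_{k+1,b}+\sum_a u_a\,p\,[g_a,Y_{kb}]+L_xY_{kb}.$$

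Suppose for the present that

$$x(t)\in K,\qquad |p(t)|\le2|p(0)|,\qquad \tau\eta(t)\le1 . \tag{5}$$

Since $L_u=h_0$, it follows that $|u|\le C\eta$ and $|L_x|\le C\eta^2$. For $k<j$ the bracket $[g_a,Y_{kb}]$ lies in $\mathcal G_k$, so

$$\tau^{k+1}|\dot h_k|\le\eta+C\tau\eta^2 .$$

For $k=j$, the bound on $p$ gives

$$\tau^{j+1}|\dot h_j|\le C(1+|u|)+C\tau\eta^2 .$$

Hence $\tau\dot\eta\le C\eta$, and $\eta\le e^{CR}$ on $[0,T]$. Therefore

$$u=O(1),\qquad x(t)=x^0+O(\tau),\qquad p(t)=\tau^{-j-1}q+O(\tau^{-j}), \tag{6}$$

and

$$p(t)Y(x(t))=O(\tau^{-k})\quad\text{for each fixed }Y\in\mathcal G_k,\ k\le j. \tag{7}$$

For small $\tau$ these estimates improve (5) strictly. So the extremal exists on all of $[0,T]$, and satisfies (6) and (7) there.

*The kernel in (4).* Put $\pi(s)=p(T)DP_T(x^0)DP_s(x^0)^{-1}$. This solves the costate equation with $L_x$ omitted, so $\pi(s)=p(s)+O(\tau)$. Thus (6) and (7) hold for $\pi$ also. With $P_{s,t}=P_t\circ P_s^{-1}$, the kernel of $p(T)E''(u)$ in (4) is

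$$K_{ab}(s,t)=\pi(s)\,[g_a,P_{s,t}^*g_b](x(s)).$$

Let $X_t=f+gu(t)$. Iterating the identity $\partial_tP_{s,t}^*Y=P_{s,t}^*[X_t,Y]$ gives, with remainder estimated in $C^1$,

$$P_{s,t}^*g_b=\sum_{k=0}^j\int_{s<t_k<\dots<t_1<t}\operatorname{ad}_{X_{t_k}}\cdots\operatorname{ad}_{X_{t_1}}g_b\;dt_1\cdots dt_k+O(\tau^{j+1}).$$

By the choice of $j$, the $k$th integrand is $Y_{kb}$ plus a combination, with bounded coefficients, of fixed members of $\mathcal G_{k-1}$. (Here $\mathcal G_{-1}=0$.) For $k<j$, its bracket with $g_a$ lies in $\mathcal G_k$, and by (7) it contributes $O(\tau^k)O(\tau^{-k})=O(1)$ to $K_{ab}$. The remainder, and the part of the $j$th term lying in $\mathcal G_{j-1}$, also contribute $O(1)$. Using (6) for the term which is left,

$$K_{ab}(s,t)=\tau^{-j-1}\frac{(t-s)^j}{j!}B_{ab}+O(1). \tag{8}$$

*The index.* For $\varphi\in\mathcal W$, set $v(t)=\varphi(t/\tau)$. The first and second variations of the state are $O(\tau\|\varphi\|_2)$ and $O(\tau^2\|\varphi\|_2^2)$. Hence

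$$J''(u)(v,v)\le\tau(\kappa+O(\tau))\|\varphi\|_2^2.$$

If also $E'(u)v=0$, then (4) and (8) give

$$\tau^{-1}Q(v)\le\kappa\|\varphi\|_2^2-\beta(\varphi)+O(\tau)\|\varphi\|_2^2 .$$

For small $\tau$, the form $Q$ is thus negative definite on a space of dimension at least $N+n$. By (6), $T+\|w\|=O(\tau)$.

Fix such a $\tau$. By Lemma 3, an arbitrarily small change of the initial data makes the extremal regular. The new $Q$ is still negative definite on the same finite-dimensional space, and this space meets the new $\ker E'(u)$ in dimension at least $N$. Lemma 1 completes the proof. ∎

DISCUSSION. When $f=0$, all the $G_k$ coincide, and (BC) together with accessibility forces $m=n$. The sub-Riemannian phenomenon is thus the case $j=0$.

The case $j=1$ includes (a). It also includes the pendulum on a cart, written as $\ddot y=u$, $\ddot\theta=\sin\theta-u\cos\theta$. There

$$[g,[f,g]]=-\sin2\theta\;\partial/\partial\dot\theta,$$

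which lies outside $G_1$ when $\sin2\theta\ne0$. Its linearization at the upright position is controllable. Nevertheless no admissible cost, and no shrinking of the region or the horizon, makes the maximum principle sufficient.

## 4. Conditions necessary and sufficient in the small

**THEOREM 2.** *Let $z$ be an ordinary point, and let $L$ be any admissible cost. The following are equivalent:*

*(i)* (BC) *holds;*

*(ii) in the small at $z$, every quasimin is the unique minimum of its problem* (P)*;*

*(iii) in the small at $z$, every extremal is a local minimum in $L^\infty$.*

*In particular, if (iii) holds for one admissible cost at one ordinary point, then (ii) holds for every admissible cost at every ordinary point.*

Proof. Lemma 1 shows that (ii) implies (iii), and Theorem 1 shows that (iii) implies (i). Assume (i).

*All controls near $z$ are regular.* By Lemma 4,

$$[\mathcal G_i,\mathcal G_k]\subset\mathcal G_{i+k}\quad\text{for all } i,k. \tag{9}$$

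So $\mathcal G_n$ contains $\mathfrak a$. Hence $G_n=\mathbb R^n$ on a dense subset of $\Omega_0$, and therefore on all of $\Omega_0$.

Let a trajectory lie in $\Omega_0$, and let $\lambda E'(u)=0$. The solution $\pi$ of the homogeneous costate equation with $\pi(T)=\lambda$ annihilates $G_0$ along the trajectory. If it annihilates $G_k$, then

$$0=\frac d{dt}\pi Y_{kb}=\pi Y_{k+1,b}+\sum_a u_a\pi[g_a,Y_{kb}]=\pi Y_{k+1,b}.$$

So $\lambda=0$. By Lemma 1, every quasimin with trajectory in $\Omega_0$ is an extremal.

*Coordinates depending on $T$.* The constraint will be written in weighted exponential coordinates, of the kind used in [14]. Choose a frame $X_1,\dots,X_n$ near $z$, with $X_l$ one of the fields $Y_{d_l,a}$, such that the $X_l$ with $d_l\le k$ form a frame of $G_k$. Put $\tilde X_l=T^{d_l}X_l$ and

$$\Psi(\xi)=\exp\Big(\sum_l\xi_l\tilde X_l\Big)(x^0).$$

For $x^0$ near $z$ and $0<T\le1$, this is a chart on a fixed small ball about $0$, since it is the chart for $T=1$ composed with a diagonal contraction. As a map, it is smooth in $(x^0,T,\xi)$ up to $T=0$.

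The pulled-back fields $Z_l=\Psi^*\tilde X_l$ also extend smoothly to $T=0$. To see this, write $[X_i,X_k]=\sum c_{ik}^lX_l$. By (9), $c_{ik}^l=0$ unless $d_l\le d_i+d_k$. So the structure functions of the $\tilde X_l$,

$$\tilde c^{\,l}_{ik}=T^{d_i+d_k-d_l}c_{ik}^l,$$

contain no negative powers of $T$. Define the matrix $\Theta$ by $D\Psi(\xi)e=\sum_l(\Theta(\xi)e)_l\tilde X_l$. Equating the mixed derivatives of $(r,\theta)\mapsto\Psi(r(\xi+\theta e))$ at $\theta=0$ shows that $b(r)=r\Theta(r\xi)e$ satisfies

$$b_l'(r)=e_l-\sum_{i,k}\tilde c^{\,l}_{ik}(\Psi(r\xi))\,\xi_i\,b_k(r),\qquad b(0)=0 .$$

Thus $\Theta$ is smooth up to $T=0$, and is the identity at $\xi=0$. On a smaller fixed ball it is invertible, and the $Z_l$ are the columns of $\Theta^{-1}$.

It follows that, for $Y=\sum_{d_l\le k}\alpha_lX_l\in\mathcal G_k$, the field

$$\Psi^*(T^kY)=\sum_{d_l\le k} T^{k-d_l}(\alpha_l\circ\Psi)Z_l \tag{10}$$

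is smooth up to $T=0$.

Now write the trajectory as $x(Ts)=e^{Tsf}(\Psi(\xi(s)))$, where $e^{tf}$ is the flow of $f$. Then

$$\xi'=\sum_a w_a(s)A_a(s,\xi),\qquad \xi(0)=0,\qquad A_a=\Psi^*(e^{Tsf})^*g_a.$$

By Taylor's formula,

$$(e^{Tsf})^*g_a=\sum_{k\le n}\frac{s^k}{k!}\,T^kY_{ka}+T^{n+1}\rho_a,$$

where $\rho_a$ is a vector field depending smoothly on $(T,s)$. By (10), and since $G_n=\mathbb R^n$, the $A_a$ are smooth in all variables up to $T=0$.

Define $\hat E(w)=\xi(1)$. For small $\delta_0$, this map is defined on $\mathcal B$ whenever $|x^0-z|\le\delta_0$ and $0\le T\le\delta_0$. Its second derivative is uniformly bounded, and its first derivative is continuous in norm in $(x^0,T,w)$. For $T>0$,

$$E=e^{Tf}\circ\Psi\circ\hat E,$$

so fixing $E$ is the same as fixing $\hat E$.

At $T=0$ and $x^0=z$, each $A_a(s,0)$ is a polynomial in $s$. If $X_l=Y_{ka}$, then by (10) the coefficient of $s^k/k!$ is the $l$th unit vector. So the values of these polynomials span $\mathbb R^n$, and $\hat E'(0)$ is onto. After decreasing $\delta_0$, there is therefore $c_1>0$ with

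$$\|\mu\hat E'(w)\|\ge c_1|\mu|\qquad(w\in\mathcal B), \tag{11}$$

uniformly in $x^0$ and $T$.

*Extremals of small norm.* This step follows the idea of [16]. Let $w$ be an extremal with $|x^0-z|$, $T$ and $\|w\|$ all at most $\delta<\delta_0$. Then $I'(w)=\mu\hat E'(w)$ for some $\mu$. By (11) and Lemma 2, $|\mu|\le C\delta$. Fix $\delta$ so small that $\Lambda=I-\mu\hat E$ necessarily satisfies

$$\Lambda''(\cdot)(v,v)\ge\tfrac12c\|v\|^2\quad\text{on }\mathcal B, \tag{12}$$

and so small that, by Lemma 2, every control $v$ with $I(v)\le I(w)$ lies in $\mathcal B$. If such a $v$ has the same endpoint as $w$, then $\Lambda(v)\le\Lambda(w)$. Since $\Lambda'(w)=0$, (12) gives $v=w$. So $w$ is the unique minimum.

*In the small, every extremal has $\|w\|<\delta$.* Otherwise there are extremals $w_k$ with $\|w_k\|\ge\delta$, with $T_k\to0$, and with trajectories tending uniformly to $z$. The function $t\mapsto t\int_0^t|u|^2$ is continuous and vanishes at $0$. So, on passing to initial arcs, it may be assumed that $\|w_k\|=\delta$.

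The equation $x_k'=T_kf(x_k)+g(x_k)w_k$ shows that $g(z)\int_0^sw_k\to0$ for each $s$. Since $g(z)$ is injective, $w_k\to0$ weakly. From (12) and $\Lambda_k'(w_k)=0$,

$$\tfrac12c\delta^2\le\big(\Lambda_k'(w_k)-\Lambda_k'(0)\big)w_k=-I_k'(0)w_k+\mu_k\hat E_k'(0)w_k .$$

Here $\|I_k'(0)\|\le CT_k$, the $\mu_k$ are bounded, and $\hat E_k'(0)$ converges in norm to an operator of finite rank. So the right side tends to zero, a contradiction. This proves (ii). ∎

DISCUSSION. For a static feedback linearizable system, the $G_k$ have constant rank and are involutive [10]. So (ii) holds at every point, for every admissible cost.

The class defined by (BC) is larger. In (b), $g=\partial_1$, and the fields $\operatorname{ad}_f^kg$, for $k=1,2,3$, are

$$-\partial_2,\qquad \partial_3+2x_2\partial_4,\qquad 2x_1\partial_4 .$$

Thus $\Omega_0=\{x_1\ne0\}$, and (BC) holds, but $G_2$ is not involutive.

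The same example shows that the restriction to ordinary points cannot be omitted. Take $L=\frac12u^2$ and $x^0=0$. The control $u=0$ is an extremal, with costate $(0,0,0,\lambda)$, and

$$Q(v)=\int_0^T(v^2-2\lambda\xi^2)\,dt,\qquad \ddot\xi=v,\quad \xi(0)=\dot\xi(0)=0.$$

For any $T$, this form is negative definite on a five-dimensional space once $\lambda$ is large. By Lemma 3, there are then regular extremals of positive index arbitrarily close to $u=0$.

The quasidual of [7] lacks weak duality in general. Inequality (12) restores it locally, when the constraint is written as $\hat E(v)=\hat y$. Indeed, let $|x^0-z|$, $T$ and $\|w\|$ be at most $\delta$, and let $I'(w)=\mu\hat E'(w)$. Then every feasible $v\in\mathcal B$ satisfies

$$I(v)\ge I(w)-\mu(\hat E(w)-\hat y).$$

## 5. The optimal cost

Let $S(x^0,y,T)\in[0,\infty]$ denote the infimum in (P).

**THEOREM 3.** *Let $z$ be an ordinary point, and let $L$ be any admissible cost. Each of the following is equivalent to* (BC)*:*

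*(iv) in the small at $z$, for every minimum, $S$ is finite and analytic near the corresponding point $(x^0,y,T)$;*

*(v) in the small at $z$, every minimum is unique, and $S$ is continuous at the corresponding point $(x^0,y,T)$.*

Proof. Assume (BC). In the small, a minimum is an extremal with $\|w\|<\delta$. Consider an infinitesimal variation of $p(0)$ which leaves $x(T)$ fixed. It induces variations $v$ of $w$ and $\nu$ of $\mu$, with

$$\hat E'(w)v=0,\qquad \Lambda''(w)(v,\cdot)=\nu\hat E'(w).$$

By (12), $v=0$, and then $\nu=0$ by (11). So the variations of $p(T)$ and of $p(0)$ vanish. The analytic map $(x^0,p(0),T)\mapsto(x^0,x(T),T)$ is therefore locally invertible. The neighbouring extremals are minima, by Theorem 2, and their costs are analytic in $(x^0,p(0),T)$. This gives (iv).

Assume (iv). Any minimum $u$ of the given problem minimizes $J-S(x^0,E(\cdot),T)$ without constraint. So $J'(u)=S_yE'(u)$, and $u$ is the extremal with terminal data $(y,S_y)$. This gives (v).

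Finally, let (v) hold with $V$ and $T_0$, and suppose that (BC) fails. By Theorem 1 there is a regular extremal $(x,u,p)$ on $[0,T]$ which is not a minimum, with $|x^0-z|+T+\|w\|$ as small as desired. By Lemma 2, it can be arranged that $T<T_0$, and that every control from $x^0$ with duration at most $T$ and cost at most $J(u)+1$ has its rescaling in $\mathcal B$ and its trajectory in $V$.

Whenever $t\le T$ and $S(x^0,y,t)<J(u)+1$, a minimum $w(y,t)$ then exists, by weak compactness. By (v) it is unique, and $S$ is continuous there.

This minimum depends continuously on $(y,t)$. For let $(y_k,t_k)\to(y,t)$, and let a subsequence of $w_k=w(y_k,t_k)$ converge weakly to $\bar w$. The trajectories converge uniformly, so $\bar w$ is feasible. Uniform convexity of $L$ in $u$ gives, for some $c_2>0$,

$$I(\bar w)+c_2\limsup\|w_k-\bar w\|^2\le\lim t_kS(x^0,y_k,t_k)=tS(x^0,y,t).$$

Hence $\bar w=w(y,t)$, and the convergence is strong.

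Let $t_1$ be the supremum of those $t\le T$ for which the restriction of $u$ to $[0,t]$ is a minimum. Then $t_1>0$, by the remark after Lemma 2. Since $S$ is continuous at $(x^0,x(t_1),t_1)$, the restriction to $[0,t_1]$ is also a minimum. So $t_1<T$.

This restriction is regular, by Lemma 3. Hence, for $(y,t)$ near $(x(t_1),t_1)$, the minimum $w(y,t)$ is a regular extremal, and its initial costate $\sigma(y,t)$ is continuous. The map $(y,t)\mapsto(\sigma(y,t),t)$ is injective, so it is open, by invariance of domain. Its range contains $(p(0),t_1)$, and therefore contains $(p(0),t)$ for some $t>t_1$. This contradicts the definition of $t_1$. ∎

## 6. When does sufficiency hold on every horizon?

In this section the costs are the *control-tracking costs*

$$J(u)=\tfrac12\int_0^T|u(t)-\bar u(t)|^2\,dt,\qquad \bar u\in L^\infty .$$

The proof of Lemma 1 applies to them without change. For linear systems they give convex problems, and the next theorem is a converse. A related result in fixed coordinates, with the state also tracked, is given in [6]. The commutation criterion for linearity used below goes back to Krener [11].

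**THEOREM 4.** *Let $f,g_1,\dots,g_m$ be complete, and let (1) be strongly accessible at every point of $\Omega$. The following are equivalent:*

*(i) for all $x^0,y,T$ and every control-tracking cost, every quasimin of* (P) *is a minimum;*

*(ii) an analytic diffeomorphism of $\Omega$ onto $\mathbb R^n$ transforms (1) into $\dot\zeta=A\zeta+b+Du$, with $A$, $b$ and $D$ constant.*

Proof. Under (ii) the feasible set is affine and the cost is convex, so (i) holds.

Assume (i), and let $u$ be a bounded regular control. For any $\lambda$, it is an extremal for the cost with $\bar u=u-E'(u)^*\lambda$, and hence a minimum. So each $v$ with $E(v)=E(u)$ satisfies

$$\tfrac12\|v-u\|_2^2+\lambda E'(u)(v-u)\ge0 .$$

Since $\lambda$ is arbitrary,

$$E(v)=E(u)\quad\Longrightarrow\quad E'(u)(v-u)=0. \tag{13}$$

Near $u$, the level set of $E$ is a manifold with tangent space $\ker E'(u)$. By (13) it coincides there with $u+\ker E'(u)$. Thus $E''(u)(v,v)=0$ for all $v\in\ker E'(u)$.

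Suppose that some $[g_a,Y_{jb}]$ is not identically zero, with $j$ least. The proof of Lemma 4, with $0$ in place of each $\mathcal G_k$, shows that $[Y_{ia},Y_{kb}]$ vanishes for $i+k<j$, and equals $(-1)^i[g_a,Y_{jb}]$ for $i+k=j$.

Choose $x^0$ and $q$ so that $B_{ab}=q[g_a,Y_{jb}](x^0)$ is a nonzero matrix; again $B^{\mathsf T}=(-1)^{j+1}B$. By Lemma 3, with $L=\frac12|u|^2$, it may also be arranged that a bounded regular control starts from $e^{f}(x^0)$. Let $u$ be zero on $[0,1]$, followed by this control. Then $u$ is regular. For $0\le s,t\le\tau<1$, Taylor's formula gives

$$q\,[g_a^s,g_b^t](x^0)=\frac{(t-s)^j}{j!}B_{ab}+O(\tau^{j+1}).$$

By Lemma 5 and a dilation, $\beta$ is definite on an $(n+1)$-dimensional space of functions $\varphi$ supported in $(0,1)$. For each $\tau$, some nonzero $v(t)=\varphi(t/\tau)$ lies in $\ker E'(u)$. For small $\tau$, (4) then gives $E''(u)(v,v)\ne0$, a contradiction.

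Hence all the $Y_{ka}$ commute, and their real linear span is $\mathfrak a$. Near any point, $\mathfrak a$ contains a commuting frame, in which every member of $\mathfrak a$ has constant coefficients. By analyticity, $\dim\mathfrak a=n$, and a basis $X_1,\dots,X_n$ of $\mathfrak a$ is a frame everywhere.

Palais [15] proved that if a finite-dimensional Lie algebra of vector fields is generated by complete fields, then all its members are complete. This applies to $\mathfrak a+\mathbb Rf$. So the $X_l$ generate an action of $\mathbb R^n$ with open orbits, and

$$\Phi(\zeta)=\exp\Big(\sum\zeta_lX_l\Big)(x^0)$$

is an analytic local diffeomorphism of $\mathbb R^n$ onto $\Omega$. The fields $\Phi^*g_a$ are constant. The field $\Phi^*f$ is affine, since $[f,\mathfrak a]\subset\mathfrak a$. The lifted system therefore has the form in (ii). It is controllable, because the $Y_{ka}$ span $\mathfrak a$.

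If $\Phi$ were not injective, it would have a period $\gamma\neq0$. The control $0$ is regular. Choose $v$ whose lifted endpoint differs from that of $0$ by $\gamma$. Then $E(v)=E(0)$, but $E'(0)v=D\Phi\,\gamma\ne0$, contrary to (13). So $\Phi$ is a diffeomorphism. ∎

REMARKS. The proof that (i) implies (ii) in Theorem 2 does not need analyticity. It holds for smooth data, provided that near $z$ the $G_k$ have constant rank, (BC) holds, and $G_n=\mathbb R^n$. Analyticity is used in the converse, through Lemma 3.

When (BC) holds, no criterion is given here at the points which are not ordinary. Bounded control sets, and costs whose growth is not quadratic, are also not covered.

## References

[1] A.A. Agrachev, "Any sub-Riemannian metric has points of smoothness", *Dokl. Math.* 79 (2009), 45-47.

[2] A. Agrachev, D. Barilari and U. Boscain, *A comprehensive introduction to sub-Riemannian geometry* (Cambridge University Press, Cambridge, 2020).

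[3] A.A. Agrachev and Yu.L. Sachkov, *Control theory from the geometric viewpoint* (Springer-Verlag, Berlin, 2004).

[4] A.A. Agrachev and S.A. Vakhrameev, "Morse theory and optimal control problems", *Nonlinear synthesis*, 1-11 (Birkhäuser, Boston, 1991).

[5] D. Barilari and F. Boarotto, "On the set of points of smoothness for the value function of affine optimal control problems", *SIAM J. Control Optim.* 56 (2018), 649-671.

[6] C. Christof and D. Hafemeyer, "On the nonuniqueness and instability of solutions of tracking-type optimal control problems", *Math. Control Relat. Fields* 12 (2022), 421-431.

[7] B.D. Craven, "Lagrangean conditions and quasiduality", *Bull. Austral. Math. Soc.* 16 (1977), 325-339.

[8] E. Giner, "Local minimizers of integral functionals are global minimizers", *Proc. Amer. Math. Soc.* 123 (1995), 755-757.

[9] M.I. Gusev and I.O. Osipov, "Asymptotic behavior of reachable sets on small time intervals", *Proc. Steklov Inst. Math.* 309, Suppl. 1 (2020), S52-S64.

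[10] B. Jakubczyk and W. Respondek, "On linearization of control systems", *Bull. Acad. Polon. Sci. Sér. Sci. Math.* 28 (1980), 517-522.

[11] A.J. Krener, "On the equivalence of control systems and the linearization of nonlinear systems", *SIAM J. Control* 11 (1973), 670-676.

[12] A.J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems", *SIAM J. Control* 12 (1974), 43-52.

[13] O.L. Mangasarian, "Sufficient conditions for the optimal control of nonlinear systems", *SIAM J. Control* 4 (1966), 139-152.

[14] A. Nagel, E.M. Stein and S. Wainger, "Balls and metrics defined by vector fields I: Basic properties", *Acta Math.* 155 (1985), 103-147.

[15] R.S. Palais, *A global formulation of the Lie theory of transformation groups* (Mem. Amer. Math. Soc. 22, 1957).

[16] B.T. Polyak, "Convexity of the reachable set of nonlinear systems under $L_2$ bounded controls", *Dyn. Contin. Discrete Impuls. Syst. Ser. A* 11 (2004), 255-267.

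[17] H.J. Sussmann, "A bang-bang theorem with bounds on the number of switchings", *SIAM J. Control Optim.* 17 (1979), 629-651.

[18] H.J. Sussmann and V. Jurdjevic, "Controllability of nonlinear systems", *J. Differential Equations* 12 (1972), 95-116.

[19] T. Westenbroek, M. Simchowitz, M.I. Jordan and S.S. Sastry, "On the stability of nonlinear receding horizon control: a geometric perspective", arXiv:2103.15010.

[20] J.H.C. Whitehead, "Convex regions in the geometry of paths", *Quart. J. Math. Oxford* 3 (1932), 33-42.
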